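# The Accuracy–Transparency Frontier of Rule-Based Hybrid Models on Smooth Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid model answers some inputs with interpretable rules and defers the others to a black box. Ferry, Laberge and Aïvodji (2023) asked whether accuracy must be traded for transparency, and whether this trade-off can be measured and optimized. We determine the trade-off for models with $k$ axis-aligned rules, as $k$ grows. The tasks have a fixed number $D\ge3$ of relevant continuous features, a density bounded above and below, and a smooth score whose size governs the label noise.

For every $C^\infty$ score whose decision boundary avoids the vertices of the domain and has no vanishing partial derivative, the optimal frontier is a step function on a logarithmic scale. Its exponents are given by explicit linear programs. For additive and for generic $C^2$ scores, we obtain the frontier up to constant factors.

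The answer depends on how the model may defer. To retain Bayes accuracy while deferring only a fraction $\eta$ of the inputs, trees, rule sets, and lists that defer after their last rule all need order $\eta^{-(D-1)}$ rules. If a rule may itself call the black box, the exponent falls to $\lceil 2D/3\rceil$ for additive scores and to about $5D/6$ for generic ones. Both values are optimal for a single list.

## 1 Introduction

Whether interpretability costs accuracy is a long-running dispute (Rudin, 2019). Hybrid models (Wang, 2019; Pan et al., 2020) make the question quantitative. An interpretable component handles part of the population, a black box handles the rest, and *transparency* is the share handled by the former. Ferry et al. (2023) gave generalization bounds for such models and an exact algorithm, HybridCORELS, that fits a rule list under a transparency constraint. They then measured accuracy against transparency on several datasets.

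Later theory has mostly concerned training. Frost et al. (2024) construct partially interpretable lists with coverage and accuracy guarantees. Schwartz et al. (2026) bound the cost of adding deferral to a tree after it is grown, and Heile et al. (2026) train sequences of deferring trees. On the approximation side, Bressan et al. (2024) characterize when trees can approximate a concept. Dyadic trees approximate a smooth boundary to error $\delta$ with $O(\delta^{-(D-1)})$ leaves (Scott and Nowak, 2006), and Garrido-Merchán (2026) analyses grid-based threshold rules on oblique boundaries.

These results leave the frontier itself undetermined. Given a task, a number of rules and a required transparency, how much accuracy must be lost, and which architecture loses least? For the smooth tasks defined in Section 2.1, our contributions are the following.

- We determine the exponents of the frontier **for each individual monotone task**, from the first two derivatives of its score (Theorem 1).
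- We determine the frontier up to constants for additive and generic tasks (Theorem 2). Below a critical deferral rate, the black box improves the loss by at most a constant factor. Above a constant multiple of that rate, the loss is zero.
- We show that deferring only after the last rule is polynomially suboptimal on **every** task in our setting with $D\ge6$. We construct lists that defer between rules and attain the optimal exponent in the cases above.
- We show that rules testing fewer than $D/2$ features cannot remove the trade-off, however many are used (Theorem 3).

## 2 The Frontier of Hybrid Models: a Theoretical Analysis

We first define the frontier, then the exponents that govern it, and then state the theorems.

### 2.1 Definitions

**Tasks.** Let $D\ge3$ and $\mathcal X=[0,1)^D$. A *task* is a distribution of $(x,y)\in\mathcal X\times\{-1,+1\}$ with a score $F$ such that:

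1. The density of $x$ lies between two positive constants.
2. $F$ is $C^2$ near $[0,1]^D$, and $\nabla F\ne0$ on the boundary $\Gamma=\{x\in[0,1]^D:F(x)=0\}$.
3. $\mathbb E[y\mid x]$ has the sign of $F(x)$, and $|\mathbb E[y\mid x]|\asymp|F(x)|^\gamma$ for a fixed $\gamma\ge0$.
4. $\Gamma$ has a *regular* point, meaning a point of $\Gamma\cap(0,1)^D$ where no partial derivative of $F$ vanishes.

The case $y=\operatorname{sign}F(x)$ describes fidelity to a given black box with score $F$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the task and on fixed parameters, but never on the number of rules. We write $|S|$ for the Lebesgue measure of a region $S$.

**Loss and opacity.** An interpretable component is a map $h:\mathcal X\to\{-1,0,+1\}$, where $0$ means "call the black box". Put
$$
\operatorname{op}(h)=\mathbb P[h(x)=0],\qquad
\operatorname{loss}(h)=\mathbb E\big[\,|\mathbb E[y\mid x]|\;\mathbf 1\{h(x)F(x)<0\}\big].
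$$
The *opacity* $\operatorname{op}(h)$ is one minus the transparency. For any black box $h_c$, the error of the hybrid model satisfies
$$
\text{Bayes error}+\operatorname{loss}(h)\ \le\ \text{hybrid error}\ \le\ \text{error of }h_c+\operatorname{loss}(h).
$$
We call $h$ *lossless* if $h(x)F(x)\ge0$ everywhere.

**Architectures.** A *rule* is a product of intervals together with an output in $\{-1,0,+1\}$. A *list* returns the output of its first rule containing $x$, or $0$ if there is none. Fix $J\ge2$.

- A *flat model* is a list made of at most $J$ runs of rules with equal outputs.
- A *prefix* is a list in which no rule has output $0$.
- A *deferring list* is an unrestricted list.
- A *committee* is any function of the outputs of at most $J$ lists. Its size is their total length.

The *frontier* of an architecture is
$$
\Lambda(k,\eta)=\inf\{\operatorname{loss}(h): h\text{ has at most }k\text{ rules and }\operatorname{op}(h)\le\eta\}.
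$$

### 2.2 Two Exponents at Each Boundary Point

At a regular point $z$, the vector $v_{ii'}=\partial_{i'}F(z)e_i-\partial_iF(z)e_{i'}$ is tangent to $\Gamma$. Two disjoint pairs of features $\{i,i'\}$ and $\{l,l'\}$ *interact* at $z$ if
$$
v_{ii'}^{\top}\,\nabla^2F(z)\,v_{ll'}\ne0 .
$$
This is the failure of Leontief's (1947) separability condition along the boundary. It is unchanged by rescaling features or by multiplying $F$ by a smooth nonvanishing factor.

A *profile* is a vector $s\in[0,1]^D$. It describes boxes with sides $\delta^{s_i}$ at resolution $\delta$. Its *loose set* is $\{i:s_i<1\}$, and
$$
\operatorname{cost}(s)=\sum_i s_i-\min_i s_i .
$$
Two profiles $s,s'$ are *compatible at $z$* if their loose sets are disjoint and
$$
\max(s_i,s_{i'})+\max(s'_l,s'_{l'})\ge1
\quad\text{whenever }\{i,i'\}\text{ and }\{l,l'\}\text{ interact at }z .
$$
For $j\in\{2,3\}$, define
$$
\kappa_j(z)=\min\Big\{\max_{o\le j}\operatorname{cost}(s^o):\ s^1,\dots,s^j\text{ pairwise compatible at }z\Big\}.\tag{1}
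$$
This is the minimum of finitely many linear programs. It depends only on which pairs interact, so it takes finitely many values on $\Gamma$. Clearly $\kappa_2\le\kappa_3\le D-1$.

Table 1 assigns to each architecture a transparency exponent $\tau$ and a loss exponent $\lambda$. Smaller exponents are better.

| Architecture | $\tau$ | $\lambda$ |
|---|---|---|
| Flat model | $D-1$ | $D-1$ |
| Prefix | $D-1$ | $\kappa_2$ |
| Deferring list | $\kappa_3$ | $\kappa_2$ |
| Committee | $\kappa_2$ | $\kappa_2$ |

*Table 1: Exponents of the four architectures.*

### 2.3 The Frontier of a Monotone Task

Call a task *monotone* if $F$ is $C^\infty$, no partial derivative of $F$ vanishes on $\Gamma$, and $\Gamma$ contains no vertex of the cube.

**Theorem 1.** *Fix a monotone task and an architecture, and read $\tau(z),\lambda(z)$ from Table 1 at each regular point $z$. Let $\eta=k^{-1/\nu}$, where $\nu\ge0$ is not a value of $\tau$, and $\nu=0$ means $\eta=0$.*

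1. *If $\nu>\max_z\tau(z)$, then $\Lambda(k,\eta)=0$ for all large $k$, and a lossless model attains this.*
2. *Otherwise, as $k\to\infty$,*
$$
\Lambda(k,\eta)=k^{-(1+\gamma)/\lambda^*+o(1)},\qquad \lambda^*=\max\{\lambda(z):\tau(z)>\nu\}.
$$

The upper bounds are proved in Section 4 and Appendix A, and the lower bounds in Appendix B.

Each part of the boundary thus faces a choice. Either the deferral budget suffices to isolate it, or it incurs the same loss exponent as it would without a black box.

### 2.4 Sharp Rates at the Two Extremes

Split $D$ into $j$ parts as equal as possible, and let $p\le p'$ be the two smallest. Put $\sigma_j=\frac{(p-1)(p'-1)}{p+p'-2}$ if $p\ge2$, and $\sigma_j=0$ otherwise. Lemma 6 shows that
$$
\underline\kappa_j:=D-\lfloor D/j\rfloor\ \le\ \kappa_j(z)\ \le\ \overline\kappa_j:=D-1-\sigma_j .\tag{2}
$$
In particular, $\underline\kappa_3=\lceil2D/3\rceil$ and $\overline\kappa_3=5D/6+O(1)$.

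A task is *additive* if $F(x)=\sum_iF_i(x_i)$. It is *generic* if all disjoint pairs interact at some regular point. This only requires finitely many nonzero polynomials in $(\nabla F,\nabla^2F)$ not to vanish there. An example is $F=\sum_iu_i+(\sum_i i\,u_i)^2$ with $u_i=x_i-\frac12$.

For a given architecture, we use two terms.

- A pair $(\tau,\lambda)$ is *achievable* if, for large $k$, there are two models with at most $k$ rules. One is lossless with opacity $O(k^{-1/\tau})$. The other has opacity $0$ and loss $O(k^{-(1+\gamma)/\lambda})$.
- The pair is *unavoidable* if, for large $k$, every model with at most $k$ rules has opacity $\gtrsim k^{-1/\tau}$ or loss $\gtrsim k^{-(1+\gamma)/\lambda}$.

**Theorem 2.** *Fix any task, monotone or not, and any architecture. The pair obtained from Table 1 with $\overline\kappa_j$ is achievable, and the pair obtained with $\underline\kappa_j$ is unavoidable. For a generic task the first pair is also unavoidable. For an additive task the second pair is also achievable. In these two cases, therefore, there are constants $c,C>0$ such that, for large $k$,*
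$$
\Lambda(k,\eta)=0\ \text{ if }\eta\ge Ck^{-1/\tau},\qquad
\Lambda(k,\eta)\asymp k^{-(1+\gamma)/\lambda}\ \text{ if }\eta\le ck^{-1/\tau}.
$$

So far a rule may test every feature. Limiting the number of features per rule changes the conclusion.

**Theorem 3.** *Suppose each rule tests at most $w$ features, where $w<D/2$, or where $w\le D-2$ and the task is generic. There is $c>0$ such that $\operatorname{op}(h)+\operatorname{loss}(h)\ge c$ in all four architectures, whatever the number of rules.*

A standard argument transfers the lossless models above to training on samples (Appendix C).

**Corollary 4.** *Suppose $y=\operatorname{sign}F(x)$, and that an architecture contains a lossless model with at most $k$ rules and opacity $\eta$. Given $M\ge2$ independent examples, let $\hat h$ minimize training opacity among its models with at most $k$ rules and no wrong training label. With probability at least $1-1/M$,*
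$$
\operatorname{loss}(\hat h)\lesssim\frac{k\log M}{M},\qquad \operatorname{op}(\hat h)\lesssim\eta+\frac{k\log M}{M}.
$$

These results have limits. They hold at fixed $D$, and the lower-bound constants come from a Szemerédi-type theorem and are very small. They identify scaling laws and do not predict the accuracy of a five-rule list. Corollary 4 makes no claim about running time.

### 2.5 Takeaways

1. On smooth tasks the trade-off exists, and its exponents can be computed in the monotone, additive and generic cases.
2. Avoiding errors is governed by $\tau$, while making them small is governed by $\lambda$. These exponents can differ.
3. Allowing a single list to defer between rules lowers $\tau$ and leaves $\lambda$ unchanged.

## 3 Hybrid Architectures: a Taxonomy

We now place existing methods in Table 1.

**Flat models.** A Hybrid Rule Set (Wang, 2019) has one positive run followed by one negative run. A tree with deferring leaves (Schwartz et al., 2026) has the same form, because its labelled leaves are disjoint. Multistage defer trees (Heile et al., 2026) are flat when the number of stages is bounded.

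**Prefixes.** HybridCORELS and Companion Rule Lists (Pan et al., 2020) return prefixes. Multistage defer trees with any number of stages can also be written as prefixes (Heile et al., 2026). By Theorem 2, zero loss at opacity $\eta$ requires $\Theta(\eta^{-(D-1)})$ rules on every task. In this regime, ordering the rules gains only a constant factor over a tree.

**Deferring lists.** These also allow rules of the form "if $x\in B$, call the black box". They reach zero loss with $O(\eta^{-(D-1-\sigma_3)})$ rules on every task, and $\sigma_3>0$ when $D\ge6$.

**Committees.** Deferring when two one-sided classifiers disagree is the bracketing idea of Acar et al. (2020). Two lists used in this way attain the last row of Table 1. Where Theorems 1 and 2 are tight, no fixed larger number of lists improves the exponents.

For example, the optimal values of $\tau$ at $D=12$ are:

| Task | Flat model or prefix | Deferring list | Committee |
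|---|---|---|---|
| Additive | 11 | 8 | 6 |
| Generic | 11 | 9.5 | 8.5 |

## 4 Sorted Lists: Constructing Optimal Hybrid Models

### 4.1 Rules Away from the Boundary

A *scale* is a number $2^{-n}$ with $n\ge0$ an integer. Dyadic intervals are half-open. Since $\nabla F\ne0$ on $\Gamma$,
$$
|\{x\in\mathcal X:|F(x)|\le r\}|\lesssim r.\tag{3}
$$
For a scale $b$, let $\mathcal X_b$ be the union of the dyadic cubes of side $b$ whose closures meet $\Gamma$. We have $|F|\lesssim b$ on $\mathcal X_b$, so there are $O(b^{-(D-1)})$ such cubes.

The complement of $\mathcal X_b$ is a disjoint union of maximal dyadic cubes whose closures miss $\Gamma$. Each is a child of a cube of $\mathcal X_{b'}$ for some $b'>b$. Summing over $b'$ shows that there are $O(b^{-(D-1)})$ of them. Label each with the sign of $F$, and call these the *dyadic rules at scale $b$*.

These rules form a lossless flat prefix of opacity $O(b)$. Listing the positive cubes first and labelling everything else $-1$ gives opacity $0$ and loss $O(b^{1+\gamma})$. This classical construction proves the upper bounds with exponent $D-1$.

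### 4.2 Sorting Rules by Clocks

Suppose first that $F=f_++f_0+f_-$, where the three terms depend on disjoint blocks of features. Define
$$
t_+=-f_0-2f_-,\qquad t_0=f_+-f_-,\qquad t_-=2f_++f_0 .
$$
Then $t_0-t_+=t_--t_0=F$. The smallest of $t_+,\ t_0-\delta,\ t_-$ therefore indicates whether $F>\delta$, $|F|<\delta$, or $F<-\delta$.

Each $t_o$ ignores one block. Rules with output $o$ can leave that block untested and be placed in the list according to the value of $t_o$. The order of the list performs the comparison.

For the general construction, let $\mathcal O=\{-1,+1\}$ if $j=2$, and $\mathcal O=\{-1,0,+1\}$ if $j=3$. Partition the features into nonempty blocks $A_o$, $o\in\mathcal O$, and choose scales $a_i\ge\delta$.

- A *cell* is a dyadic box with sides $a_i$.
- An *$o$-box* is a dyadic box with side $a_i$ for $i\in A_o$ and side $\delta$ otherwise.

Put $b_o=\max_{i\in A_o}a_i$, $b=\min_ob_o$, and $N_o=b_o/(\text{volume of an }o\text{-box})$. Functions $(t_o)_{o\in\mathcal O}$ on a cell are *clocks* if:

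- **(T1)** $t_o$ varies by $O(\delta)$ on each $o$-box in the cell.
- **(T2)** For $o>o'$, the difference $t_{o'}-t_o$ equals $F$ times a factor between two positive constants.

**Lemma 5.** *Let $R$ be a dyadic cube tiled by cells. Suppose its cells that meet $\mathcal X_b$ have clocks, with uniform constants. Let $o^*=0$ if $j=3$, and let $o^*$ be either label if $j=2$. There is a list of $O(\max_oN_o)$ rules, with outputs in $\mathcal O$ and union $R$, such that for $x\in R$:*

1. *the output is $\operatorname{sign}F(x)$ whenever $|F(x)|\ge C\delta$;*
2. *any output other than $o^*$ equals $\operatorname{sign}F(x)$.*

**Proof.** Begin with the dyadic rules at scale $b$, intersected with $R$. Then take every $o$-box in $R$ that meets $\mathcal X_b$, and give it output $o$. Sort these boxes by increasing key
$$
t_o(\text{centre of the box})-C_1\delta\,\mathbf 1\{o=o^*\}.
$$

The selected $o$-boxes are disjoint and lie in $\{|F|\lesssim b_o\}$. By (3), there are $O(N_o)$ of them. Also $b^{-(D-1)}\le N_o$ when $b_o=b$, which bounds the number of dyadic rules.

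Points of $R$ outside $\mathcal X_b$ are labelled correctly. A point $x\in R\cap\mathcal X_b$ lies in exactly one selected box of each type, and by (T1) its key is $t_o(x)+O(\delta)$. Claim 1 follows from (T2).

For large $C_1$, a type $o\ne o^*$ can come first only if $t_o(x)<t_{o^*}(x)$. By (T2), $F(x)$ then has the sign of $o-o^*$, which is $o$. ∎

With $j=3$, the lemma gives a lossless deferring list that defers only where $|F|\lesssim\delta$. With $j=2$, it gives a prefix that never defers on $R$ and errs only where $|F|\lesssim\delta$.

For $j=2$, the two choices of $o^*$ also give two lists that can agree only on the correct label. Deferring when they disagree yields a lossless committee, again deferring only where $|F|\lesssim\delta$. Appendix A constructs the clocks.

## 5 Conclusion

For monotone, additive and generic smooth tasks, we have determined how the best accuracy of four rule-based architectures depends on their size and transparency. The main design consequence is that a list should be allowed to call its black box between rules.

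Two questions remain. One is to find the exponents of non-monotone tasks that are neither additive nor generic. The other is whether deferring rules help at the short list lengths reached by branch-and-bound training.

## Appendix A. Proofs of the Upper Bounds

For two outputs, comparing clocks is the numerical representation of a biorder (Doignon et al., 1984). We need such representations for two or three outputs, approximately and on boxes of unequal sides.

### A.1 The Extreme Exponents

We use two arithmetic facts.

- **(P1)** If $\sigma_j>0$, any two parts $p,p'$ of the balanced split satisfy $\frac{\sigma_j}{p-1}+\frac{\sigma_j}{p'-1}\le1$.
- **(P2)** Among any $j$ disjoint sets of at least two features, the two smallest sizes satisfy $\frac{\sigma_j}{p-1}+\frac{\sigma_j}{p'-1}\ge1$.

The first holds with equality for the two smallest balanced parts. For the second, $p+p'\le\lfloor2D/j\rfloor$, and the two smallest balanced parts divide exactly this total as evenly as possible.

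**Lemma 6.** *The bounds (2) hold. The left one is attained if no pairs interact, and the right one if all disjoint pairs interact.*

**Proof.** One of $j$ disjoint loose sets has at most $\lfloor D/j\rfloor$ elements, so its profile has cost at least $\underline\kappa_j$.

Take a balanced partition. The profiles equal to $0$ on one block and $1$ elsewhere have cost at most $\underline\kappa_j$. They are compatible if no pairs interact.

Next, give a block of size $p$ the value $1-\sigma_j/(p-1)$, with $1$ elsewhere. Use all-one profiles if $\sigma_j=0$. These profiles have cost $\overline\kappa_j$ and are always compatible, by (P1).

Finally, a profile of cost below $\overline\kappa_j$ has $p\ge2$ loose coordinates, and its second smallest entry is below $1-\sigma_j/(p-1)$. By (P2), $j$ such profiles cannot be pairwise compatible when all pairs interact. ∎

Given optimal profiles in (1), we can choose nonempty blocks $A_o$ containing their loose sets. Indeed, all loose sets are nonempty if $\kappa_j<D-1$, and otherwise we may use all-one profiles. For $i\in A_o$, let $a_i$ be the least scale at least $\delta^{s_i^o}$. Then
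$$
N_o\le\delta^{-\operatorname{cost}(s^o)}.\tag{4}
$$

### A.2 Achievability in Theorem 2

On a cell with centre $c$, put
$$
f_o(x)=F(x_{A_o},c_{A_o^c})-F(c)+F(c)/j,\qquad t_o=\sum_{o'}o'f_{o'}-oF .
$$
Then $t_{o'}-t_o=(o-o')F$, which gives (T2). Bounded second derivatives give
$$
\Big|F-\sum_of_o\Big|\lesssim\sum_{o\ne o'}b_ob_{o'} .
$$
For the balanced profiles of cost $\overline\kappa_j$, the right side is $O(\delta)$. For additive $F$, the left side vanishes, and we may use the profiles of cost at most $\underline\kappa_j$.

In both cases $t_o=\sum_{o'}(o'-o)f_{o'}+O(\delta)$. This sum is Lipschitz and ignores $A_o$, which gives (T1). Apply Lemma 5 with $R=\mathcal X$, and choose $\delta$ from (4) so that there are at most $k$ rules. Together with (3) and Section 4.1, this proves achievability. ∎

### A.3 Clocks for Monotone Tasks

**Lemma 7.** *Let the task be monotone, let $n$ be fixed and $k$ large, and let $r\asymp k^{-1/n}$ be a scale. To each dyadic cube $R$ of side $r$ whose closure meets $\Gamma$, one can attach a regular point $z$ with the following property. For $j\in\{2,3\}$ and every scale $\delta\in[1/k,r]$, the lists of Lemma 5 exist on $R$ with $O(r^{-D}\delta^{-\kappa_j(z)})$ rules. Constants are uniform in $R,k,\delta$.*

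**Proof.** Take $z_0\in\Gamma\cap\overline R$. Near $z_0$, write the zero set of $F$ as $x_D=\varphi(x')$. Let $G=\pm(x_D-\varphi(x'))$, with the sign chosen so that $G/F\asymp1$. By compactness, the size of this neighbourhood and the derivative bounds are uniform, and $|\partial_iG|\asymp1$.

*Choice of $z$.* For two disjoint pairs $\omega=(\{i,i'\},\{l,l'\})$, let $H_\omega=v_{ii'}^\top\nabla^2G\,v_{ll'}$, with the vectors computed from $G$. This function depends only on $x'$. At a regular point $(x',\varphi(x'))$, it is nonzero exactly when the pairs interact.

Let $B$ be the ball of radius $Cr$ around $z_0'$, for a large constant $C$. Call $\omega$ *large* if $\sup_B|H_\omega|>1/k$. On $B$, the Taylor polynomial of degree $n$ approximates $H_\omega$ within $O(r^{n+1})=o(1/k)$.

For every $\theta>0$ there is $c>0$ such that any polynomial $P$ of degree at most $n$ satisfies $|P|\ge c\sup_B|P|$ outside a fraction $\theta$ of $B$. This follows by rescaling and compactness, since a nonzero polynomial has a null zero set. For large $k$, each large $H_\omega$ is therefore nonzero outside a fraction $\theta$ of $B$.

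A fixed fraction of $B$ parametrizes regular points. To see this, note that every point of $\Gamma$ has a coordinate in $(0,1)$. Locally, $\Gamma$ is then a graph over the cube of the other $D-1$ coordinates, and compactness makes the fraction uniform. Taking $\theta$ small, we find a regular point $z$ at which all large $\omega$ interact.

Take optimal profiles at $z$, with blocks and sides as in Appendix A.1, but cap every side at $r$. Then $N_o\le r^{-D}\delta^{-\kappa_j(z)}$. It remains to construct clocks.

*Vector fields.* Choose a *pivot* $p_o\in A_o$ minimizing $s^o_i$. For a non-pivot $i$ whose block has pivot $p$, define
$$
X_i=e_i-\frac{\partial_iG}{\partial_pG}\,e_p .
$$
If $l$ is a non-pivot with pivot $p'$, direct differentiation gives
$$
[X_i,X_l]=\big(X_i^\top\nabla^2G\,X_l\big)\Big(\frac{e_p}{\partial_pG}-\frac{e_{p'}}{\partial_{p'}G}\Big).
$$
Whenever $x'\in B$, it follows that
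$$
a_ia_l\,\big|[X_i,X_l]\big|\lesssim\delta.\tag{5}
$$
Indeed, the bracket vanishes if $p=p'$. If $(\{i,p\},\{l,p'\})$ is large, compatibility gives $a_ia_l\le4\delta$. Otherwise the bracket is $O(1/k)$.

*Transport.* Fix a cell with centre $c$. Consider points $x$ within $O(r)$ of $z_0$ whose non-pivot coordinates lie in the cell's ranges. Let $\Phi(x)=\xi(1)$, where
$$
\xi(0)=x,\qquad \dot\xi=Y(\xi),\qquad Y=\sum_{l\text{ non-pivot}}(c_l-x_l)X_l .
$$
These trajectories stay over $B$ when $C$ is large.

Let $V(s)$ be the derivative of $\xi(s)$ as $x$ moves in the direction $X_i(x)$. Then $\dot V=(\mathrm dY)V-X_i$. The difference $W(s)=V(s)-(1-s)X_i(\xi(s))$ satisfies
$$
W(0)=0,\qquad \dot W=(\mathrm dY)W+(1-s)[X_i,Y].
$$
Grönwall's inequality and (5) give
$$
|\mathrm d\Phi(x)X_i(x)|=|W(1)|\lesssim\delta/a_i .\tag{6}
$$
Also, $\mathrm d\Phi$ is bounded, and $\partial_{p_o}\Phi=e_{p_o}+O(r)$ because $\mathrm dY=O(r)$.

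*Clocks.* Let $\pi_o$ be the projection onto $\{G=0\}$ along $e_{p_o}$, and define
$$
t=\sum_o o\,\partial_{p_o}G(z_0)\,\Phi_{p_o},\qquad t_o=t\circ\pi_o .
$$
The function $t_o$ has bounded gradient and ignores $x_{p_o}$. For a non-pivot $i\in A_o$, we have $\partial_i\pi_o=X_i\circ\pi_o$, so (6) gives $|\partial_it_o|\lesssim\delta/a_i$. This proves (T1).

Finally, $\partial_{p_o}t/\partial_{p_o}G=o+O(r)$. Integrating from $\pi_o(x)$ to $x$ gives $t-t_o=(o+O(r))G$. Hence $t_{o'}-t_o=(o-o'+O(r))G$, which proves (T2). ∎

### A.4 Upper Bounds in Theorem 1

Fix a small $\varepsilon>0$ and a large $n$, and partition $\mathcal X$ into cubes of side $r\asymp k^{-1/n}$. A cube whose closure misses $\Gamma$ needs one rule per list. On every other cube, take its point $z$ and use Lemma 7 or Section 4.1, as Table 1 prescribes.

- If $\tau(z)<\nu$, use the lossless construction at a scale $\delta\asymp k^{-1/\nu}$, with a small implied constant.
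- If $\tau(z)>\nu$, use the construction without deferral at a scale $\delta\asymp k^{-(1-\varepsilon)/\lambda^*}$. For a committee, use the same rules in both lists.

These scales lie in $[1/k,r]$ for large $n$ and $k$. Cubes of the first kind use $O(k^{2D/n+\max\tau(z)/\nu})$ rules in total, the maximum being over those cubes. Cubes of the second kind use $O(k^{2D/n+1-\varepsilon})$. Both counts are $o(k)$ for large $n$.

Rules from different cubes are disjoint, so the pieces can be merged within the same architecture. By (3), the opacity is at most $\eta$. The model is lossless if there are no cubes of the second kind. Otherwise its loss is $O(k^{-(1+\gamma)(1-\varepsilon)/\lambda^*})$. Since $\varepsilon$ is arbitrary, the upper bounds follow. ∎

## Appendix B. Proofs of the Lower Bounds

Some output must be frequent in a very thin layer around $\Gamma$. We show that in a short model this output spreads to a much thicker layer. This produces errors if the output is a label, and opacity if it is a deferral.

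Fix a regular point $z$ and use the coordinates $\partial_iF(z)(x_i-z_i)$. This preserves boxes and interactions, and changes volumes by a constant factor. Now $z=0$ and $\nabla F(0)=(1,\dots,1)$.

We work in $Q=[-q,q)^D$. The scale $q\le1/2$ is small enough that $Q$ lies in the input space and $\frac12\le\partial_iF\le2$ on $Q$. Let $S_r=\{x\in Q:|F(x)|\le r\}$. Every axis-parallel line meets $\{x\in Q:|F-t|\le r\}$ in length at most $4r$, and $|S_r|\asymp r$ for small $r$.

### B.1 Two Geometric Lemmas

**Lemma 8.** *For sufficiently small $q$, there is $C_0$ with the following property. Suppose $\{i,i'\}$ and $\{l,l'\}$ interact at $z$. Write points of $Q$ as $(u,v,y)$, with $u=(x_i,x_{i'})$, $v=(x_l,x_{l'})$, and $y$ the other coordinates. If $|u-u'|\ge C_0\rho$, then*
$$
\big|\{v:|F(u,v,y)|\le\rho,\ |F(u',v,y)|\le\rho\}\big|\lesssim\frac{\rho^2}{|u-u'|}.
$$

**Proof.** Suppose the set is nonempty, and put $e=(u'-u)/|u'-u|$. The mean value theorem gives $|e_1+e_2|\le2/C_0+O(q)$. So $e$ is as close as we wish to $\pm e^*$, where $e^*=(1,-1)/\sqrt2$.

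Let $H=\partial_u\partial_vF(0)$. The Jacobian matrix of
$$
\Psi(v)=\Big(F(u,v,y),\ \frac{F(u',v,y)-F(u,v,y)}{|u'-u|}\Big)
$$
is uniformly close to the constant matrix with rows $(1,1)$ and $\pm e^{*\top}H$. This matrix is invertible because $e^{*\top}He^*\ne0$. Thus $\Psi$ is uniformly bi-Lipschitz on the square. It maps our set into a rectangle of area $8\rho^2/|u-u'|$. ∎

A *cylinder intersection* is a set $Z=Z_1\cap\dots\cap Z_D$ in which membership in $Z_i$ does not depend on coordinate $i$. The next lemma is a continuous form of the corner argument of Chandra et al. (1983), with the averaging of Varnavides (1959).

We use the theorem of Furstenberg and Katznelson (1978) in this form. For all $d$ and $\theta'>0$, there is $N$ such that every subset of $\{0,\dots,N-1\}^d$ of density at least $\theta'$ contains a *corner* $\{m,m+\ell e_1,\dots,m+\ell e_d\}$ with an integer $\ell\ge1$.

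**Lemma 9.** *For each $\theta>0$ there is $c>0$ with the following property. Let $Z\subset[0,1]^D$ be a measurable cylinder intersection. Suppose the projection of $Z\cap\{\sum_i\xi_i=t\}$ onto the first $D-1$ coordinates has measure at least $\theta$. Then $Z$ has volume at least $c$ in each of $\{\sum_i\xi_i\le t-c\}$ and $\{\sum_i\xi_i\ge t+c\}$.*

**Proof.** Call the projection $P$. Take $N$ for $d=D-1$ and $\theta'=\theta/2^D$. Choose $y\in[-1,1]^d$ and $s\in[\frac1{2N},\frac1N]$ uniformly. The grid set $\{m:y+sm\in P\}$ has expected density at least $2\theta'$. It therefore contains a corner with probability at least $\theta'$.

Some fixed corner $(m,\ell)$ occurs with probability at least $\theta'/N^D$. The linear map $(y,s)\mapsto(y+sm,s\ell)$ has determinant $\ell\ge1$. Hence the pairs $(y,s)$ with $s\ge1/(2N)$ and $y,y+se_1,\dots,y+se_d\in P$ have measure bounded below in terms of $\theta$ and $D$.

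For such a pair, put $\xi=(y,\ t-\sum_iy_i-s)$. All $D$ points $\xi+se_i$ lie in $Z$. So $\xi$ lies in every $Z_i$, and $\sum_i\xi_i=t-s$. The map $(y,s)\mapsto\xi$ preserves volume, which proves one side. Reflection gives the other. ∎

### B.2 Outputs Spread Away from the Boundary

Fix a scale $\delta$. A *shape* is a nonzero vector $a$ whose entries are $0$ or scales in $[\delta,q]$. Let $Q_a(x)$ be the product of the dyadic intervals of lengths $a_i$ containing $x_i$, using $\{x_i\}$ when $a_i=0$.

Two shapes $a,b$ *conflict* if one of the following holds.

- **(C1)** $a_i>0$ and $b_i>0$ for some $i$.
- **(C2)** $\min(a_i,a_{i'})\min(b_l,b_{l'})\ge\delta$ for some pairs $\{i,i'\},\{l,l'\}$ interacting at $z$.

Every shape conflicts with itself. A family $\mathcal S$ is *$j$-conflicting* if any $j$ of its shapes include two that conflict.

Given a model, call $x\in Q$ *exceptional* if some rule contains $x$ but contains no $Q_a(x)$ with $a\in\mathcal S$. Let $E$ be the set of exceptional points.

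**Proposition 10.** *Fix $J$ and a bound on the number of shapes in the nonempty family $\mathcal S$. There are $\zeta,c>0$ such that the following holds. Suppose $\delta^2\le\rho\le\zeta\delta$, and let $h$ be a committee with $|E\cap S_r|\le\zeta r$ for all $r>0$. Let $o$ be an output that $h$ takes on at least a third of $S_\rho$.*

*(a) If $\mathcal S$ is 2-conflicting or $h$ is flat, then both $\{h=o,\ F\ge c\delta\}$ and $\{h=o,\ F\le-c\delta\}$ have volume at least $c\delta$.*

*(b) If $\mathcal S$ is 3-conflicting, $h$ is a single list, and $o=0$, then $\{h\ne\operatorname{sign}F,\ |F|\ge c\delta\}$ has volume at least $c\delta$.*

**Proof.** We choose a large constant $m$ in Step 5, and choose $\zeta$ last. Note that $\delta\le\zeta$.

*Step 1: a reduced model.* Append to each list a rule covering the whole space with output $0$. For each list, let $T_a(x)$ be the position of its first rule containing $Q_a(x)$. A shape minimizing $T_a(x)$ is a *winner* at $x$.

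The reduced list outputs the value of the rule at position $\min_aT_a(x)$. Combine the reduced lists as in $h$, and call the result $\tilde h$. Then $\tilde h=h$ outside $E$.

*Step 2: colours.* A *window* is a dyadic cube of side $\delta$ in $Q$. Within a window, $T_a$ ignores every coordinate $i$ with $a_i>0$.

We record boundedly many functions, called *colours*. Each takes boundedly many values and ignores at least one coordinate within each window. For each list, record:

- the output of rule $T_a$, for each $a$;
- the index of the run containing rule $T_a$, if $h$ is flat;
- $\operatorname{sign}(T_a-T_b)$, for each pair satisfying (C1).

Now consider a pair satisfying (C2), in the coordinates $(u,v,y)$ of Lemma 8. Choose scales $\alpha\le\min(a_i,a_{i'})$ and $\beta\le\min(b_l,b_{l'})$ with $\alpha\beta=\delta$. By symmetry, assume $\alpha\ge\beta$. Both are at least $\delta$.

Fix $y$ and dyadic squares $U,V$ of sides $\alpha,\beta$, with centres $u_0,v_0$. On $U\times V$, the position $T_a$ depends only on $v$, and $T_b$ only on $u$. Moreover,
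$$
F=f(u)-g(v)+O(\delta),
$$
where $f(u)=F(u,v_0,y)$ and $g(v)=F(u_0,v_0,y)-F(u_0,v,y)$.

For an integer $\mu$, let $V_\mu$ be the union of the dyadic $\delta$-squares in $V$ whose centres satisfy $\lfloor g/\delta\rfloor=\mu$. Only $O(\beta/\delta)$ of these sets are nonempty. Let $U_\mu=\{u\in U:|f(u)-\mu\delta|\le C\delta\}$. For large $C$, the conditions $v\in V_\mu$ and $|F|\le\delta$ imply $u\in U_\mu$. The bounds on the partial derivatives give
$$
|U_\mu|\lesssim\alpha\delta,\qquad|V_\mu|\lesssim\beta\delta .
$$

Choose quantiles $n_1\le\dots\le n_m$ of $T_b$ on $U_\mu$. Then $T_b$ lies in any one open gap of $\mathbb R\setminus\{n_1,\dots,n_m\}$ on at most a fraction $1/m$ of $U_\mu$. On $U\times V_\mu\times\{y\}$, record the two colours
$$
\big(\operatorname{sign}(T_a-n_s)\big)_{s\le m},\qquad\big(\operatorname{sign}(T_b-n_s)\big)_{s\le m}.
$$
Within a window the quantiles depend only on $y$. So the first colour ignores $u$ and the second ignores $v$.

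These two colours determine $\operatorname{sign}(T_a-T_b)$ unless both positions lie in the same open gap. In that case we call the point *tied*. Being tied is itself determined by the colours.

*Step 3: ties are rare.* We claim that the tied points of $S_\rho$ have volume $O(\rho m^{-1/4})$, with a constant independent of $m$. The proof is a second-moment count of strip intersections, as in Córdoba (1977).

Fix $y,U,V,\mu$ and a gap. Let $P\subset U_\mu$ and $P'\subset V_\mu$ be the sets where $T_b$ and $T_a$, respectively, lie in that gap. Thus $|P|\lesssim\alpha\delta/m$. Let $I$ be the measure of $\{(u,v)\in P\times P':|F|\le\rho\}$.

By Cauchy–Schwarz, $I^2$ is at most $|P'|$ times the measure of the triples $(u,u',v)\in P\times P\times V$ with $|F|\le\rho$ at both $(u,v)$ and $(u',v)$. Put $\ell=\alpha/\sqrt m$. Since $\alpha\ge\sqrt\delta$, we have $\ell\ge C_0\rho$ for small $\zeta$.

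- Triples with $|u-u'|\le\ell$ have measure $O(|P|\cdot\rho\beta\cdot\rho\ell)$, by choosing $u$, then $v$, then $u'$.
- The other triples have measure $O(|P|^2\rho^2/\ell)$, by Lemma 8.

Both bounds are $O(|P|\rho^2\delta/\sqrt m)$. Therefore
$$
I\lesssim\rho\,\delta^{1/2}m^{-1/4}\sqrt{|P|\,|P'|}.
$$
Summing over the gaps by Cauchy–Schwarz gives $O(\rho\delta^2m^{-1/4})$.

For fixed $y$, the boxes $U\times V$ that meet $S_\rho$ lie in $\{|F|\lesssim\alpha\}$. Each has volume $\delta^2$, so there are $O(\alpha/\delta^2)$ of them. Counting $\mu$ as well gives $O(\delta^{-2})$ triples $(U,V,\mu)$. Integrating over $y$ and summing over lists and pairs of shapes proves the claim.

*Step 4: atoms.* An *atom* is the set of points in one window with a given value of every colour. Each atom is a cylinder intersection, and a window has $O_m(1)$ atoms.

Let $x,x'$ lie in the same untied atom. Suppose their winners $a,b$ for some list conflict. Then $T_a(x)\le T_b(x)$ and $T_a(x')\ge T_b(x')$. But $\operatorname{sign}(T_a-T_b)$ is constant on the atom, so $T_a=T_b$ there. The output of rule $T_a$ is a colour, so the reduced list gives the same output at $x$ and $x'$.

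It follows that $\tilde h$ is constant on each untied atom when $\mathcal S$ is 2-conflicting. The same holds for flat models, since the colours determine the earliest run. In case (b), $\tilde h$ takes at most two values on each untied atom.

*Step 5: spreading.* Choose $c_1>0$ with $|S_\rho|/3\ge4c_1\rho$. Choose $m$ so that tied points occupy at most $c_1\rho$ of $S_\rho$, and require $\zeta\le c_1$. The set $Y$ of untied, non-exceptional points of $S_\rho$ with output $o$ then has volume at least $2c_1\rho$.

There are $O_m(\delta^{1-D})$ atoms in windows that meet $S_\rho$. Each meets $Y$ in volume at most $4\rho\delta^{D-1}$. Hence, for a constant $\theta>0$, at least $\frac{c_1}4\delta^{1-D}$ atoms $Z$ satisfy
$$
|Z\cap Y|\ge\theta\rho\delta^{D-1}.
$$
Call these atoms *heavy*. They are untied, and $\tilde h$ takes the value $o$ on each.

In the window of a heavy atom, with lower corner $x^0$, use the coordinates $\xi_i=\partial_iF(x^0)(x_i-x_i^0)/(2\delta)\in[0,1]$. Then
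$$
F=F(x^0)+2\delta\sum_i\xi_i+O(\delta^2).
$$
Since $\delta^2\le\rho$, the image of $Z\cap Y$ lies in a range of $\sum_i\xi_i$ of length $O(\rho/\delta)$. Its volume is $\gtrsim\theta\rho/\delta$. So one section in this range has measure $\gtrsim\theta$.

Apply Lemma 9 and use $\rho\le\zeta\delta$. For a constant $c_2>0$ independent of $\zeta$, and all small $\zeta$, the atom has volume at least $c_2\delta^D$ in each of $\{F\ge c_2\delta\}$ and $\{F\le-c_2\delta\}$.

In case (a), $\tilde h=o$ on both parts. In case (b), $\tilde h$ takes the value $0$ and so omits one of the two labels. It therefore differs from $\operatorname{sign}F$ on an entire part. Summing over the heavy atoms gives volume at least $c_1c_2\delta/4$.

All these atoms lie in $S_{C\delta}$, where $h\ne\tilde h$ on volume at most $C\zeta\delta$. Taking $\zeta$ small completes the proof. ∎

### B.3 Short Models Have Few Exceptional Points

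Say that a family has *exponent $e$* if every model with at most $k$ rules satisfies $|E\cap S_r|\lesssim k\delta^er$ for all $r>0$.

**Lemma 11.** *For small scales $\delta$, there are nonempty families of size bounded independently of $\delta$, as follows.*

1. *A family of exponent $D-1$.*
2. *A $j$-conflicting family of exponent $\underline\kappa_j$.*
3. *A $j$-conflicting family of exponent $\overline\kappa_j$, if all disjoint pairs interact at $z$.*
4. *A $j$-conflicting family of exponent $\kappa_j(z)-D/n$, for any fixed $n>2D$, if $\delta$ is a power of $2^{-n}$.*

**Proof.** Fix a rule $B$. For $x\in B\cap Q$, let $d_i$ be the smaller of $q$ and the distance from $x_i$ to the nearer endpoint of the $i$th interval of $B$. If $d_i\ge a_i$ for all $i$, then $Q_a(x)\subset B$. Integrating first in any chosen direction $i_0$ gives
$$
\big|\{x\in B\cap S_r:d_i<\ell_i\text{ for all }i\ne i_0\}\big|\le4r\prod_{i\ne i_0}2\ell_i .\tag{7}
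$$
In each case, we cover the points made exceptional by $B$ with boundedly many such sets, and then sum over the rules.

*Family 1.* Take the shapes $\delta e_i$. At an exceptional point every $d_i$ is below $\delta$.

*Family 2.* Take the shapes $\delta\mathbf 1_A$ where $A$ has more than $D/j$ elements. Among any $j$ supports, two intersect. At an exceptional point at least $\underline\kappa_j$ of the $d_i$ are below $\delta$, and $\underline\kappa_j\le D-1$.

*Family 3.* For $2\le p\le D$, let $\alpha_p$ be the least integer power of two at least $\delta^{1-\sigma_j/(p-1)}$. Whenever $\alpha_p\le q$, include all shapes with two entries $\alpha_p$, a further $p-2$ entries $\delta$, and zeros elsewhere. If $j$ of these shapes have disjoint supports, (P2) gives two with $\alpha_p\alpha_{p'}\ge\delta$, and these satisfy (C2).

At an exceptional point, let $p$ be the number of indices with $d_i\ge\delta$. If $p\le1$, then (7) gives $O(r\delta^{D-1})$. Otherwise at most one $d_i$ reaches $\alpha_p$, and (7) gives $O(r\alpha_p^{p-1}\delta^{D-p})=O(r\delta^{\overline\kappa_j})$.

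*Family 4.* For each profile $s\in\{\frac1n,\frac2n,\dots,1\}^D$ of cost below $\kappa_j(z)$, include the shape with $a_i=\delta^{s_i}$ if $s_i<1$ and $a_i=0$ otherwise. By (1), any $j$ of these profiles include two that are incompatible. Their shapes satisfy (C1) or (C2).

Given $x$, let $s_i$ be the least grid value below $1$ with $\delta^{s_i}\le d_i$, or $1$ if there is none. Then $d_i<\delta^{s_i-1/n}$. If $B$ makes $x$ exceptional, then $\operatorname{cost}(s)\ge\kappa_j(z)$. Apply (7) with $i_0$ minimizing $s_i$. ∎

### B.4 Lower Bounds in Theorems 1 and 2

Take 2-conflicting and 3-conflicting families from the same item of Lemma 11, with exponents $e_2\le e_3$. These exponents, like $D-1$, lie in $(\frac{D-1}2,D-1]$.

For a family of exponent $e$, choose an admissible scale $\delta\asymp k^{-1/e}$, with a small implied constant so that $|E\cap S_r|\le\zeta r$. The single choice $\rho=k^{-2/(D-1)}$ satisfies $\delta^2\le\rho\le\zeta\delta$ for all three families when $k$ is large.

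Let $h$ have at most $k$ rules, and let $o$ be its most frequent output on $S_\rho$. We apply Proposition 10.

*Case $o=\pm1$.* Part (a) gives wrong labels on volume $\gtrsim\delta$, at points where $|F|\gtrsim\delta$. The loss is therefore $\gtrsim k^{-(1+\gamma)/e}$. Here $e=D-1$ for flat models, and $e=e_2$ for the other architectures.

*Case $o=0$.*

- For a flat model, part (a) with Family 1 gives opacity $\gtrsim k^{-1/(D-1)}$.
- For a prefix, change the output of every rule to $+1$. The result is flat and defers on the same set, so the same bound holds.
- For a committee, part (a) gives opacity $\gtrsim k^{-1/e_2}$.
- For a deferring list, part (b) gives opacity $\gtrsim k^{-1/e_3}$ or loss $\gtrsim k^{-(1+\gamma)/e_3}\ge k^{-(1+\gamma)/e_2}$.

Thus every row of Table 1 is unavoidable with $e_j$ in place of $\kappa_j$. Families 2 and 3 give the remaining claims of Theorem 2.

For Theorem 1, choose $z$ with $\tau(z)>\nu$ and $\lambda(z)=\lambda^*$. Use Family 4 with $\tau(z)-D/n>\nu$. The opacity alternative then exceeds $\eta$ for large $k$, so
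$$
\Lambda(k,\eta)\gtrsim k^{-(1+\gamma)/(\lambda^*-D/n)} .
$$
Since $n$ can be arbitrarily large, the lower bound follows. ∎

### B.5 Proof of Theorem 3

Take the shapes $q\mathbf 1_A$ where $A$ has $D-w$ elements. Each rule leaves some such set of features untested, so $E$ is empty.

If $w<D/2$, any two supports intersect. If the task is generic and $w\le D-2$, choose $z$ where all disjoint pairs interact. Two shapes with disjoint supports then satisfy (C2) once $\delta\le q^2$. In both cases the family is 2-conflicting.

Apply Proposition 10(a) with a fixed scale $\delta\le\min(\zeta,q^2)$ and $\rho=\delta^2$. It gives opacity $\gtrsim\delta$ or loss $\gtrsim\delta^{1+\gamma}$, independently of the number of rules. ∎

## Appendix C. Proof of Corollary 4

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class of events with growth function $\Pi$, it implies that with probability at least $1-\beta$, every event $A$ in the class satisfies
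$$
\mathbb P(A)\le2\widehat{\mathbb P}(A)+\frac{4\big(\log\Pi(2M)+\log(4/\beta)\big)}M .
$$
A box has $M^{O(D)}$ traces on $2M$ points. So $\log\Pi(2M)\lesssim k\log M$ for the events "$h$ errs" and "$h$ defers" over models with at most $k$ rules.

The lossless model is feasible almost surely. By Bernstein's inequality, its training opacity is at most $2\eta+O(\log M/M)$ with probability at least $1-1/(2M)$. The model $\hat h$ has no larger training opacity and makes no training error. Taking $\beta=1/(2M)$ gives both bounds. ∎
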